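# An Approximation Scheme for Agnostic Boosting with Perfect Label Coverings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a boosting algorithm that nearly minimizes the covering error of a multilabel problem under an arbitrary distribution. It applies whenever a graph associated with the covering is perfect, as it is for the zero-one error and for every label hierarchy. From a binary weak learner for products of $r$ base hypotheses, it attains error $(1+O(1/r^2))\,\mathrm{OPT}+\varepsilon$, with a ratio that does not depend on the number of labels. We prove that the order $1/r^2$ is optimal for black-box boosting. As consequences we obtain distribution-free polynomial-time approximation schemes for decision stumps, for large-margin multilabel and multiclass kernel predictors, and for classifier chains.

## 1 Introduction

A multilabel predictor must output the whole set of labels relevant to an instance, and its mistakes on different labels are often charged jointly. Amit, Dekel and Singer [1] express such charges by a *label covering*, a collection of sets of labels in which each set costs one unit if any of its labels is mispredicted. Their algorithm, AdaBoost.LC, combines binary base hypotheses, and they bound its progress on a convex proxy for this error. This leaves open the question that motivates the framework. Can binary learners be combined efficiently into a predictor whose covering error is itself nearly optimal?

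The difficulty already appears for the zero-one covering, which ties all $k$ labels together. Suppose there are $n$ base hypotheses, and let $\mathrm{OPT}$ be the least error obtained by assigning one of them to each label. Training the labels separately guarantees only $k\cdot\mathrm{OPT}$, because the best assignment may concentrate its mistakes on the same examples. Exhaustive search takes time $n^k$. The standard tool of agnostic learning is pointwise polynomial approximation [13], but a conjunction of $k$ bits requires degree $\Theta(\sqrt k)$ [20].

We show that the degree needed to learn does not grow with $k$. We associate a conflict graph with each covering and call the covering *perfect* if that graph is perfect. All five coverings tested in [1] are perfect, and so is every covering drawn from a hierarchy of labels. For a perfect covering, a weak learner for products of $r$ base hypotheses can be boosted to error

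$$\bigl(1+O(1/r^2)\bigr)\,\mathrm{OPT}+\varepsilon .$$

Conversely, for the zero-one covering, a black-box booster that makes $o(n)$ calls to such a learner has ratio $1+\Omega(1/r^2)$. The two bounds determine the value of looking at $r$ labels at a time.

In particular, error $(1+\eta)\mathrm{OPT}+\varepsilon$ is attainable in time $(nk)^{O(1/\sqrt\eta)}\,\mathrm{poly}(1/\varepsilon)$. The method also combines label coverings with kernels, a goal stated in [1]. To our knowledge, no distribution-free approximation scheme polynomial in $k$ was known, even for decision stumps under the zero-one error.

Agnostic boosting is well understood for one label [14]. For many labels, Raman, Subedi and Tewari [21] show that learnability of each label implies joint learnability. Their general reduction is inefficient, and they pose efficiency as an open direction. Consistency analyses [3, 18] compare with the Bayes predictor or include a gap term that need not vanish for a restricted class. Recent agnostic multiclass algorithms [5, 6] need no margin, but assume Gaussian or log-concave instances.

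Several of our tools are borrowed. Moment relaxations and the use of Christoffel functions for classification appear in Lasserre's work [15, 16]. Our boosting loop is a Frank–Wolfe iteration [12], with smoothing and rescaling in the manner of Hazan and Singh [11]. The main new ingredient is a bound, independent of the dimension, on the sum of Christoffel functions over disjoint faces of the cube (Lemma 3.2). It lets us turn learned moments into predictions by graph coloring.

Sec. 2 defines perfect coverings and our loss function. Sec. 3 presents and analyzes the algorithm. Sec. 4 proves the lower bounds, and Sec. 5 derives the approximation schemes.

## 2 Problem Setting

We write $[k]=\{1,\dots,k\}$ and denote the $l$'th coordinate of $\mathbf z$ by $z^l$. The indicator of a predicate is $[\![\cdot]\!]$, and vector norms are Euclidean. Examples $(\mathbf x,\mathbf y)$ are drawn independently from an arbitrary distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\{\pm1\}^k$.

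A covering $\mathcal A$ maps each $\mathbf y\in\mathcal Y$ to a multiset of at most $B$ nonempty subsets of $[k]$, called cover-elements. We do not need their union to be $[k]$. A set $A$ and a labeling $\mathbf y$ define a *face* of the cube with *support* $A$,

$$C(A,\mathbf y)=\{\mathbf z\in\{\pm1\}^k : z^l=y^l\text{ for all }l\in A\}.$$

The normalized covering error of a prediction $\mathbf z$ is

$$\mathrm{err}(\mathbf z,\mathbf y)=\frac1B\sum_{A\in\mathcal A(\mathbf y)}[\![\mathbf z\notin C(A,\mathbf y)]\!].$$

For a predictor $\mathbf f$, we write $\mathrm{err}(\mathbf f)=\mathbb E\,\mathrm{err}(\mathbf f(\mathbf x),\mathbf y)$.

Let $\mathcal H$ be a class of base hypotheses $h:\mathcal X\to[-1,1]$. A tuple $\mathbf h\in\mathcal H^k$ predicts independent signs with means $h_1(\mathbf x),\dots,h_k(\mathbf x)$. For sign-valued hypotheses this is ordinary deterministic prediction. We set $\mathrm{OPT}=\inf_{\mathbf h\in\mathcal H^k}\mathrm{err}(\mathbf h)$.

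Let $\mathcal H_r$ consist of the products of at most $r$ members of $\mathcal H$, including the empty product, and their negations. A *weak learner of order $r$ and edge $\gamma\in(0,1]$* receives instances $\mathbf x_i$ with real weights $w_i$. It returns a function $b:\mathcal X\to[-1,1]$ such that

$$\sum_i w_i\,b(\mathbf x_i)\ \ge\ \gamma\sup_{g\in\mathcal H_r}\sum_i w_i\,g(\mathbf x_i).\tag{1}$$

We assume that its outputs lie in a class whose Rademacher complexity on any $m$ points is at most $\sqrt{d/m}$.

**Perfect coverings.** Two faces *conflict* if they are disjoint, that is, if they fix some label to opposite values. Faces with no pairwise conflict have a common point. The *conflict graph* of $\mathcal A$ has as vertices the faces $C(A,\mathbf y)$ with $\mathbf y\in\mathcal Y$ and $A\in\mathcal A(\mathbf y)$, and its edges are the conflicting pairs. The covering is *perfect* if this graph is perfect, meaning that every induced subgraph has chromatic number equal to its clique number.

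A family $\mathcal E$ of label sets is *$\beta$-acyclic* if every nonempty $U\subseteq[k]$ has an element $v$ for which the sets $\{A\cap U:v\in A\in\mathcal E\}$ form a chain under inclusion. In a hierarchy, where any two sets are nested or disjoint, every $v$ qualifies. For intervals, $v=\min U$ qualifies.

**Proposition 2.1.** *A covering is perfect in each of the following cases.*

1. *Any two distinct faces conflict.*
2. *Each cover-element contains only relevant labels or only irrelevant labels.*
3. *All cover-elements belong to one $\beta$-acyclic family.*

*Proof.* The graph is complete in case 1 and bipartite in case 2. For case 3 we use Hayward's theorem [10]: a graph is perfect if neither it nor its complement has an induced cycle of length at least five.

Suppose that a set $V$ of faces induces such a cycle or its complement. Then for any distinct $C,C'\in V$, some third face in $V$ conflicts with $C$ and not with $C'$. Let $U$ be a minimal set of labels that witnesses all conflicts in $V$, and take $v\in U$ as in the definition of $\beta$-acyclicity. Restrict all supports to $U$.

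By minimality, some $C,C'\in V$ disagree only at $v$. Their supports are nested, say with that of $C$ the smaller. Take a third face $C''$ that conflicts with $C$ and not with $C'$. It must disagree with $C$ at $v$, because $C'$ agrees with $C$ on the rest of the support of $C$. Hence $C'$ and $C''$ have nested supports and do not conflict. Every neighbor of the one with the smaller support is then a neighbor of the other, a contradiction. □

The covering ZO of [1] falls under cases 1 and 3, and the coverings HM, TS, WP and WN fall under case 2. We call a perfect covering *explicit* if its faces are given as a list, if it falls under case 2, or if it falls under case 3 with the family given as a list. Running times may depend polynomially on the length of the list and on $B$. We assume that $\mathcal A(\mathbf y)$ and the hypotheses can be evaluated efficiently.

**Moments and scores.** Fix a power of two $r\ge64$. Polynomials on the cube are reduced using $(z^l)^2=1$. Let $N\le(k+1)^r$ be the number of sets $I\subseteq[k]$ with $|I|\le r$. A vector $\boldsymbol\mu\in\mathbb R^N$ acts linearly on polynomials of degree at most $r$ by $\boldsymbol\mu[\prod_{l\in I}z^l]=\mu^I$. The set of *pseudo-moments* is

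$$\mathcal M=\{\boldsymbol\mu:\ \boldsymbol\mu[1]=1,\quad \boldsymbol\mu[g^2]\ge0\text{ whenever }\deg g\le r/2\}.$$

It is a compact convex subset of $[-1,1]^N$, and it contains the moments of every distribution on the cube. We denote Euclidean projection onto $\mathcal M$ by $\Pi$.

For a polynomial $g$, let $\|g\|^2$ be the sum of its squared coefficients, which equals the mean of $g^2$ over the cube. Fix $\lambda\in(0,1]$. The *score* of any face $C$ at $\boldsymbol\mu\in\mathcal M$ is

$$s_C(\boldsymbol\mu)=\min_g\bigl\{\boldsymbol\mu[g^2]+\lambda\|g\|^2\bigr\}-\lambda.\tag{2}$$

Here $g$ ranges over polynomials of degree at most $r/4$ that involve only the support of $C$ and equal $1$ on $C$. This is a regularized Christoffel function, and it is computed by solving one linear system. It has four elementary properties.

- **(S1)** It is concave in $\boldsymbol\mu$, being a minimum of affine functions. It lies in $[-\lambda,1]$, since $g=1$ is feasible.
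- **(S2)** It is Lipschitz on $\mathcal M$ with constant $G=2\sqrt N/\lambda$. Indeed, a minimizer has $\|g\|^2\le2/\lambda$, and each coefficient of $g^2$ has magnitude at most $\|g\|^2$.
- **(S3)** If $\boldsymbol\mu$ holds the moments of a random $\mathbf z$, then $s_C(\boldsymbol\mu)\ge\Pr[\mathbf z\in C]-\lambda$.
- **(S4)** If $C\subseteq C'$ then $s_C\le s_{C'}$, since a polynomial feasible for $C'$ is feasible for $C$.

Our loss is

$$\ell(\boldsymbol\mu,\mathbf y)=\frac1B\sum_{A\in\mathcal A(\mathbf y)}\bigl(1-s_{C(A,\mathbf y)}(\boldsymbol\mu)\bigr).$$

It is convex and $G$-Lipschitz on $\mathcal M$, with values in $[0,2]$.

## 3 MomentBoost.LC

The algorithm, shown in Fig. 1, learns a function $\mathbf u:\mathcal X\to\mathbb R^N$ with one coordinate for each set of at most $r$ labels. On each iteration it computes a target in $\mathcal M$ for every example and asks the weak learner to fit the residual in each coordinate. To predict, it projects $\mathbf u(\mathbf x)$ onto $\mathcal M$, scores the faces, and colors the conflict graph.

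> **Input:** a training set $\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^m$, a validation set of size $m$, and an accuracy $\varepsilon$
>
> **Initialize:** $\lambda=\varepsilon/15$, $\ \beta=G^2/\lambda$, $\ T=\lceil32N^2/(\gamma^2\lambda^4)\rceil$, $\ P=\lceil1/\lambda\rceil$, $\ \mathbf u_0=0$
>
> **For** $t=1,\dots,T$:
>
> 1. For $i\in[m]$, set $\boldsymbol\nu_i=\arg\min_{\boldsymbol\nu\in\mathcal M}\ \ell(\boldsymbol\nu,\mathbf y_i)+\frac\beta2\|\boldsymbol\nu-\mathbf u_{t-1}(\mathbf x_i)\|^2$.
> 2. For $|I|\le r$, obtain $b_t^I$ from the weak learner with weights $w_i=\nu_i^I-u_{t-1}^I(\mathbf x_i)$.
> 3. Set $\mathbf u_t=(1-\alpha_t)\mathbf u_{t-1}+\alpha_t\mathbf b_t/\gamma$, where $\alpha_t=2/(t+1)$.
>
> **Decode:** let $\mathbf f_1(\mathbf x),\dots,\mathbf f_P(\mathbf x)$ be the labelings that Lemma 3.3 constructs from $\Pi\mathbf u_T(\mathbf x)$
>
> **Output:** the predictor $\mathbf f_c$ with least validation error

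Figure 1: MomentBoost.LC

**Theorem 3.1.** *Let $\mathcal A$ be a perfect covering, let $r\ge64$ be a power of two, and let $\varepsilon,\delta\in(0,1/2)$. Given a weak learner of order $r$ and edge $\gamma$, a sample size*

$$m=O\!\left(\frac{N^3d}{\gamma^2\varepsilon^4}+\frac{\log(1/(\varepsilon\delta))}{\varepsilon^2}\right)$$

*suffices for MomentBoost.LC to output, with probability at least $1-\delta$, a deterministic predictor $\mathbf f$ with*

$$\mathrm{err}(\mathbf f)\le\Bigl(1+\frac{3456}{r^2}\Bigr)\mathrm{OPT}+\varepsilon.$$

*It makes $O(N^3/(\gamma^2\varepsilon^4))$ calls to the weak learner. For an explicit covering, the remaining training time and the prediction time are polynomial in $N$, $m$, $1/\gamma$ and $1/\varepsilon$.*

The proof rests on two lemmas. Throughout this section we write

$$R=2^j=r/8,\qquad \theta=27/R^2=1728/r^2<1/2.$$

The probabilities of disjoint faces sum to at most one. The first lemma shows that scores nearly do so, however large the supports are. The idea is that a labeling defines a tournament among conflicting faces, and few players in a tournament can have few losses. A low-degree kernel suffices to count those players.

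**Lemma 3.2.** *If $\boldsymbol\mu\in\mathcal M$ and the faces $C_1,\dots,C_M$ conflict pairwise, then*

$$\sum_{i=1}^M s_{C_i}(\boldsymbol\mu)\le1+\theta(M-1).$$

*Proof.* The case $M=1$ follows from (S1), so let $M\ge2$. For each pair $\{i,i'\}$, choose a label on which the two faces disagree. Let $e_{ii'}(\mathbf z)$ indicate that $\mathbf z$ disagrees with $C_i$ on that label. These functions are affine, take values in $\{0,1\}$, and satisfy $e_{ii'}+e_{i'i}=1$. Put

$$a_i=\frac1{M-1}\sum_{i'\ne i}e_{ii'}.$$

The function $a_i$ involves only the support of $C_i$ and vanishes on $C_i$.

Both $a_i$ and $1-a_i$ are sums of squares of affine functions. By the Markov–Lukács theorem [25], a polynomial of degree $D$ that is nonnegative on $[0,1]$ has the form $g_1^2+a(1-a)g_2^2$ or $ag_1^2+(1-a)g_2^2$, where each term has degree at most $D$. We therefore have the following fact.

**(∗)** *Substituting $a_i$ into a polynomial of degree at most $D$ that is nonnegative on $[0,1]$ gives a sum of squares of polynomials of degree at most $D/2+1$.*

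We next define the kernels. For $a=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and for $0\le p\le j$, let

$$F_p(a)=\frac{\sin^2(2^p\phi)}{4^p\sin^2\phi}=\prod_{p'<p}\cos^2(2^{p'}\phi).$$

This normalized Fejér kernel is a polynomial in $a$ of degree $2^p-1$. It satisfies $F_p(0)=1$, and on $[0,1]$ it satisfies $0\le F_p\le1$ and $aF_p(a)\le4^{-p}$. We claim that on $[0,1]$,

$$aF_p(a)^3\le10\cdot4^{-p}\sum_{p'=0}^p16^{p'-p}F_{p'}(a)^3.\tag{3}$$

This is clear for $a=0$. Otherwise let $p'\le p$ be the largest index with $2^{p'}\phi\le\pi/2$. Then

$$F_{p'}(a)\ge\frac{\sin^2(2^{p'}\phi)}{(2^{p'}\phi)^2}\ge\frac4{\pi^2}.$$

Moreover, $F_p(a)\le2\cdot4^{p'-p}F_{p'}(a)$. This is trivial if $p'=p$, and otherwise it follows from $\sin^2(2^{p'}\phi)\ge1/2$. Hence

$$aF_p^3\le4^{-p}F_p^2\le4\cdot4^{-p}16^{p'-p}F_{p'}^2\le\pi^2\,4^{-p}16^{p'-p}F_{p'}^3,$$

which proves Eq. (3).

Now fix $p$, and write $q_i=F_p(a_i)^3$ and $Q=\sum_iq_i$. The relation $e_{ii'}+e_{i'i}=1$ gives $\sum_{i\ne i'}q_iq_{i'}=2\sum_{i\ne i'}q_iq_{i'}e_{ii'}$. It follows that

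$$Q+2(M-1)\sum_ia_iq_i-Q^2=\sum_iq_i(1-q_i)+2\sum_{i\ne i'}q_i(1-q_{i'})e_{ii'}.\tag{4}$$

By (∗), the right side is a sum of squares of polynomials of degree at most $3R+1\le r/2$. Thus $\boldsymbol\mu$ is nonnegative on it.

Define $n_p=\sum_i\boldsymbol\mu[F_p(a_i)^3]=\boldsymbol\mu[Q]$. Since $\boldsymbol\mu[(Q-n_p)^2]\ge0$, we have $n_p^2\le\boldsymbol\mu[Q^2]$. By (∗), Eq. (3) remains valid when we substitute $a_i$ and apply $\boldsymbol\mu$. Combining these facts with Eq. (4) yields

$$n_p^2\le n_p+20(M-1)4^{-p}\sum_{p'=0}^p16^{p'-p}n_{p'}.\tag{5}$$

To solve this recursion, let

$$\kappa=\max_{0\le p\le j}\frac{4^p(n_p-1)}{M-1},$$

and let $p$ attain the maximum. Since $n_0=M$, we have $\kappa\ge1$ and $n_p>0$. For $p'\le p$,

$$n_{p'}\le1+\kappa(M-1)4^{-p'}\le4^{p-p'}n_p.$$

The sum in Eq. (5) is therefore at most $\frac43n_p$. Dividing Eq. (5) by $n_p$ gives $\kappa\le80/3<27$. Consequently $n_j\le1+\theta(M-1)$.

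Finally, the polynomial $g_i=F_j(a_i)^2$ is feasible for $C_i$ in Eq. (2). It takes values in $[0,1]$, so $\|g_i\|\le1$. Applying (∗) to $F_j^3-F_j^4$, we obtain

$$s_{C_i}(\boldsymbol\mu)\le\boldsymbol\mu[F_j(a_i)^4]\le\boldsymbol\mu[F_j(a_i)^3].$$

Summing over $i$ completes the proof. □

Lemma 3.2 controls every clique of the conflict graph. When the graph is perfect, this is enough to satisfy all faces simultaneously with the required frequencies.

**Lemma 3.3.** *Let $\mathcal A$ be perfect, let $\boldsymbol\mu\in\mathcal M$, and let $P$ be a positive integer. There are labelings $\mathbf z_1,\dots,\mathbf z_P$ such that for every $\mathbf y\in\mathcal Y$,*

$$\frac1P\sum_{c=1}^P\mathrm{err}(\mathbf z_c,\mathbf y)\le\frac{\ell(\boldsymbol\mu,\mathbf y)}{1-\theta}+\frac1P.$$

*For an explicit covering they can be computed deterministically in time polynomial in $N$ and $P$.*

*Proof.* For every face put

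$$\pi_C=\max\Bigl\{0,\ \frac{s_C(\boldsymbol\mu)-\theta}{1-\theta}\Bigr\}.$$

In any pairwise conflicting family, Lemma 3.2 applied to the members with $\pi_C>0$ shows that $\sum_C\pi_C\le1$.

Replace each vertex $C$ of the conflict graph by a clique of $\lfloor P\pi_C\rfloor$ copies. By Lovász's replication lemma [17], the resulting graph is perfect. Its clique number is at most $P$, so it has a proper coloring with $P$ colors. The faces of color $c$ have no conflicts, and we let $\mathbf z_c$ be a common point of them.

Each face $C$ then contains $\mathbf z_c$ for at least $\lfloor P\pi_C\rfloor$ values of $c$. The fraction of the labelings that miss $C$ is at most

$$1-\pi_C+\frac1P\le\frac{1-s_C(\boldsymbol\mu)}{1-\theta}+\frac1P.$$

Summing over $\mathcal A(\mathbf y)$ and dividing by $B$ proves the inequality.

Perfect graphs can be colored optimally in polynomial time [9]. This gives the running time when the faces are listed.

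For a listed $\beta$-acyclic family, we use all faces whose support is in the family. Their graph is perfect by Proposition 2.1, and we need only enumerate those with $\pi_C\ge1/P$. For each support $A$, assign its labels one at a time, discarding any partial assignment whose face has $\pi_C<1/P$. By (S4), no required face is lost. Partial assignments of equal length conflict, so at most $P$ survive each step. A similar pruned search is used for probabilistic chains in [4].

In case 2 of Proposition 2.1, let $\pi_{l,+}$ and $\pi_{l,-}$ be the values for the faces $\{z^l=1\}$ and $\{z^l=-1\}$. Set $z_c^l=1$ exactly when $c\le\lfloor P\pi_{l,+}\rfloor$. Since $\pi_{l,+}+\pi_{l,-}\le1$, a face with support $A$ and constant sign $\pm$ contains at least $\min_{l\in A}\lfloor P\pi_{l,\pm}\rfloor$ of these labelings. By (S4), this is at least $\lfloor P\pi_C\rfloor$. □

*Proof of Theorem 3.1.* Extend the loss to $\mathbb R^N$ by its Moreau envelope,

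$$L(\mathbf v,\mathbf y)=\min_{\boldsymbol\nu\in\mathcal M}\ \ell(\boldsymbol\nu,\mathbf y)+\tfrac\beta2\|\mathbf v-\boldsymbol\nu\|^2.$$

This function is convex. Its gradient is $\beta$-Lipschitz and equals $\beta(\mathbf v-\boldsymbol\nu)$, where $\boldsymbol\nu$ is the minimizer. On $\mathcal M$ we have $L\le\ell$. Since projection is non-expansive,

$$\ell(\Pi\mathbf v,\mathbf y)\le\ell(\boldsymbol\nu,\mathbf y)+G\|\mathbf v-\boldsymbol\nu\|\le L(\mathbf v,\mathbf y)+\frac{G^2}{2\beta}\le L(\mathbf v,\mathbf y)+\lambda.\tag{6}$$

Let $\hat L(\mathbf u)$ be the average of $L(\mathbf u(\mathbf x_i),\mathbf y_i)$ over the training set.

Fix $\mathbf h\in\mathcal H^k$ with $\mathrm{err}(\mathbf h)\le\mathrm{OPT}+\lambda$, and define $u_*^I=\prod_{l\in I}h_l$. The vector $\mathbf u_*(\mathbf x)$ holds the moments of the prediction of $\mathbf h$. By Hoeffding's inequality and (S3), with probability at least $1-\delta/3$,

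$$\hat L(\mathbf u_*)\le\mathrm{OPT}+3\lambda.$$

Let $\Delta_t=\hat L(\mathbf u_t)-\hat L(\mathbf u_*)$. The weights given to the weak learner are a positive multiple of the negative gradient, and each $u_*^I$ belongs to $\mathcal H_r$. Hence Eq. (1) and convexity give

$$\langle\nabla\hat L(\mathbf u_{t-1}),\ \mathbf b_t/\gamma-\mathbf u_{t-1}\rangle\le\langle\nabla\hat L(\mathbf u_{t-1}),\ \mathbf u_*-\mathbf u_{t-1}\rangle\le-\Delta_{t-1}.$$

At every instance, $\|\mathbf b_t/\gamma-\mathbf u_{t-1}\|^2\le4N/\gamma^2$. Smoothness therefore implies

$$\Delta_t\le(1-\alpha_t)\Delta_{t-1}+2\alpha_t^2\beta N/\gamma^2.$$

By induction, $\Delta_t\le8\beta N/(\gamma^2(t+1))$ for $t\ge1$, and so $\Delta_T\le\lambda$. By Eq. (6), the training average of $\ell(\Pi\mathbf u_T(\mathbf x),\mathbf y)$ is at most $\mathrm{OPT}+5\lambda$.

We now pass to the distribution. Each coordinate of $\gamma\mathbf u_T$ is a convex combination of weak hypotheses, and $\mathbf v\mapsto\ell(\Pi\mathbf v,\mathbf y)$ is $G$-Lipschitz. Maurer's contraction inequality [19] bounds the Rademacher complexity of such a composition by $\sqrt2\,G$ times the sum of the complexities of the coordinate classes. Here this is at most $\sqrt2\,GN\sqrt{d/m}/\gamma$. By the standard uniform deviation bound and our choice of $m$, with probability at least $1-\delta/3$ the expected loss exceeds the training loss by at most $\lambda$. Thus

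$$\mathbb E\,\ell(\Pi\mathbf u_T(\mathbf x),\mathbf y)\le\mathrm{OPT}+6\lambda.$$

By Lemma 3.3, some $\mathbf f_c$ has error at most $(\mathrm{OPT}+6\lambda)/(1-\theta)+\lambda$. With probability at least $1-\delta/3$, validation loses at most a further $\lambda$. Since $\theta<1/2$, the output has error at most $(1+2\theta)\mathrm{OPT}+14\lambda$.

It remains to account for numerical accuracy. The set $\mathcal M$ is defined by one semidefinite constraint. Within the hyperplane $\mu^\emptyset=1$, it contains a ball of radius $1/N$ about the uniform moments. The targets and projections can therefore be approximated by points of $\mathcal M$ to distance $\xi$, in time polynomial in $N$ and $\log(1/(\lambda\xi))$ [9]. This adds $O(\xi(\beta\sqrt N/\gamma+G))$ to the bound, which is at most $\lambda$ for an inverse-polynomial $\xi$. □

## 4 Lower Bounds

We first show that the dependence on $r$ in Theorem 3.1 is optimal, even with an exact weak learner and unlimited computation.

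A *black-box booster of order $r$* knows $k$ and the size of $\mathcal H$, and draws a sample whose size does not depend on the distribution. It obtains information about $\mathcal H$ only from an oracle. Given any finite weighted set of instances, the oracle returns a member of $\mathcal H_r$ with maximal weighted sum, along with the indices and complete tables of its factors. Ties are broken by a fixed order on the signed index tuples. The booster may output any predictor, including a randomized one.

**Theorem 4.1.** *Let $r\ge1$ and $k\ge4(r+1)^2$, and consider the zero-one covering. For every integer $J\ge2$ and every black-box booster of order $r$ that makes at most*

$$q\le\frac{J}{16\,r(r+1)^2k^r}$$

*calls, there are a family of $kJ$ sign-valued base hypotheses and a distribution for which*

$$\mathbb E\,\mathrm{err}(\mathbf f)\ge\Bigl(1+\frac1{2(r+1)^2}\Bigr)\mathrm{OPT}+\frac1{8(r+1)^2}.$$

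*Proof.* Put $\sigma=r+1$, and let $\mathbf y_l$ be the labeling whose only relevant label is $l$. We first construct distributions $D_0,D_1,\dots,D_k$ on the cube that have the same marginals on every $r$ coordinates and satisfy $D_l(\mathbf y_l)\ge1/\sigma^2$ for $l\in[k]$. This is a many-distribution form of bounded indistinguishability [2].

For $0\le i<\sigma$, let

$$p_i=\sin^2\frac{(2i+1)\pi}{2\sigma},\qquad p_i'=\sin^2\frac{i\pi}\sigma.$$

The identity $\sum_i\csc^2(\phi+i\pi/\sigma)=\sigma^2\csc^2(\sigma\phi)$ gives $\sum_i1/p_i=\sigma^2$. Also,

$$\sum_ig(p_i)=\sum_ig(p_i')\qquad\text{whenever }\deg g\le r.\tag{7}$$

Indeed, $g(\sin^2(\phi/2))$ is a trigonometric polynomial of degree less than $\sigma$, so it has the same sum over any $\sigma$ equally spaced points of the circle.

To sample from $D_0$, choose $i$ with probability $1/(\sigma^2p_i)$, and then make each label relevant independently with probability $p_i$. To sample from $D_l$, do the same, but if label $l$ comes out relevant, redraw the other labels using $p_i'$.

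For each $i$, the probability of choosing $i$ and making $l$ relevant is exactly $1/\sigma^2$. On this event, the expectation of a function of $r$ coordinates is a polynomial of degree at most $r$ in the rate used for the other labels. Eq. (7) thus shows that the marginals of $D_l$ and $D_0$ agree. Since $p_0'=0$, we also have $D_l(\mathbf y_l)\ge1/\sigma^2$.

We now build a random learning problem. Suppose the booster draws $m$ examples. Let the instance be uniform on $[S]$, where $S=16\sigma^2(m+1)$. Give each $x\in[S]$ the labeling $\mathbf y_{l(x)}$, with the $l(x)$ independent and uniform in $[k]$.

The base hypotheses form $J$ blocks of $k$ functions each. The value of a block at $x$ is a vector in the cube, and these vectors are drawn independently given the labels. One block $\iota$, chosen uniformly, is *planted*, and its value at $x$ is drawn from $D_{l(x)}$. All other values are drawn from $D_0$. The planted block shows that $\mathbb E\,\mathrm{OPT}\le1-1/\sigma^2$.

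Consider the *deleted run*, in which the oracle ignores block $\iota$. In this run the booster's view is independent of the labels of unsampled instances. Its expected error is therefore at least $1-1/k-m/S$.

For $I\subseteq[k]$ with $1\le|I|\le r$, let $E_I$ be the event that some answer in the deleted run is beaten, in value or by the tie-breaking order, by a product whose factors from block $\iota$ are exactly those indexed by $I$. If no $E_I$ occurs, the real run equals the deleted run.

Given $\iota$, the labels, the sample, the other blocks and the booster's coins, the event $E_I$ depends only on the coordinates $I$ of block $\iota$. Its probability is therefore unchanged if that block is also drawn from $D_0$. After this change, $E_I$ implies that the run with all $J$ blocks receives an answer involving block $\iota$. That run is independent of $\iota$, and its answers involve at most $qr$ blocks. Hence $\Pr[E_I]\le qr/J$.

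There are at most $k^r$ sets $I$, so the real run has expected error at least

$$1-\frac1k-\frac mS-\frac{k^rqr}J\ \ge\ 1-\frac3{8\sigma^2}.$$

On the other hand, $(1+\frac1{2\sigma^2})\,\mathbb E\,\mathrm{OPT}\le1-\frac1{2\sigma^2}$. The difference is at least $1/(8\sigma^2)$, and some realization of the problem achieves it. □

MomentBoost.LC is a black-box booster whose number of calls does not depend on $|\mathcal H|$. The best ratio attainable for all $k$ with $o(|\mathcal H|)$ calls is therefore $1+\Theta(1/r^2)$.

Some restriction on the covering is also necessary.

**Proposition 4.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner attains error $1.35\,\mathrm{OPT}+\varepsilon$ for all coverings with listed faces, with training and prediction time polynomial in the input size and $1/\varepsilon$. This holds even if $\mathcal H$ consists of the two constants $\pm1$.*

*Proof.* Take a graph on a vertex set $V$ with no isolated vertices. Introduce one label per edge, whose sign orients the edge. For each vertex $v$, form a labeling that directs all edges at $v$ toward $v$, and let these edges be its only cover-element. Extra labels can make the labelings distinct. Use a single instance and a uniformly random $v$.

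The vertices whose faces a prediction misses form a vertex cover, and $|V|\cdot\mathrm{OPT}$ is the size of a minimum cover. With $\varepsilon=1/(100|V|)$, the learner approximates minimum vertex cover within $1.36$, which is NP-hard [7]. □

## 5 Applications

In this section we implement the weak learner and obtain algorithms that need no oracle. Given $\eta\in(0,1]$, let $r$ be the least power of two that is at least $64$ and satisfies $3456/r^2\le\eta$. All guarantees hold for every distribution with probability at least $1-\delta$. We omit factors polynomial in $\log(1/\delta)$.

**Finite base classes.** If $|\mathcal H|=n$, enumerating $\mathcal H_r$ gives a weak learner with $\gamma=1$ and $d=O(r\log(n+1))$. Decision stumps over discretized features are the standard example.

**Corollary 5.1.** *For every explicit perfect covering and every base class of size $n$, error $(1+\eta)\mathrm{OPT}+\varepsilon$ is attainable in time $(nk)^{O(1/\sqrt\eta)}\,\mathrm{poly}(1/\varepsilon)$.*

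**Kernel predictors.** Let the instances lie in the unit ball of a Hilbert space, accessed through inner products. Given vectors $\mathbf v_1,\dots,\mathbf v_k$ of norm at most one, charge a cover-element $A$ unless $y^l\langle\mathbf v_l,\mathbf x\rangle\ge\rho$ for all $l\in A$. Let $\mathrm{OPT}_\rho$ be the infimum of the resulting margin covering error.

**Corollary 5.2.** *For every explicit perfect covering and every $\rho\in(0,1)$, error $(1+\eta)\mathrm{OPT}_\rho+\varepsilon$ is attainable in time $(k/\varepsilon)^{O(1/(\rho\sqrt\eta))}$.*

*Proof.* We use the polynomial embedding of Shalev-Shwartz, Shamir and Sridharan [24]. There is an odd polynomial $g$ of degree $D=O(\log(k/\varepsilon)/\rho)$ with $|g|\le1$ on $[-1,1]$ and $g\ge1-\varepsilon/k$ on $[\rho,1]$ [8, Lemma 25]. Take $\mathcal H=\{g(\langle\mathbf v,\cdot\rangle):\|\mathbf v\|\le1\}$. A union bound within each cover-element gives $\mathrm{OPT}\le\mathrm{OPT}_\rho+\varepsilon/2$.

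The Chebyshev coefficients of $g$ have magnitude at most $2$, and the coefficients of the $i$'th Chebyshev polynomial have absolute sum at most $3^i$. Hence the coefficients of $g$ have absolute sum at most $3^{D+1}$. Define

$$\psi(\mathbf x)=\frac{(1,\mathbf x,\mathbf x^{\otimes2},\dots,\mathbf x^{\otimes rD})}{\sqrt{rD+1}}.$$

Then $\|\psi(\mathbf x)\|\le1$, and every member of $\mathcal H_r$ is a linear function of $\psi$ with norm at most $W=\sqrt{rD+1}\cdot3^{r(D+1)}$.

The weak learner returns the linear function given by the unit vector in the direction of $\sum_iw_i\psi(\mathbf x_i)$, or zero if this sum vanishes. It can be evaluated from inner products, and it has $\gamma=1/W$ and $d=1$. We apply Theorem 3.1 and rescale $\varepsilon$. □

**Multiclass prediction.** For $K$ classes, introduce one label for each pair of classes, recording which of the two wins. The face of class $c$ requires that $c$ win all its comparisons. These $K$ faces conflict pairwise, so they form an explicit perfect covering. A prediction lies in at most one face, and we output the corresponding class, or an arbitrary class if there is none.

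A multiclass linear predictor with class vectors $\mathbf v_c$ of norm at most $1/2$ compares a pair of classes using $\mathbf v_c-\mathbf v_{c'}$. By Corollary 5.2, we can therefore attain $1+\eta$ times the least multiclass error at margin $\rho$, plus $\varepsilon$, in time $(K/\varepsilon)^{O(1/(\rho\sqrt\eta))}$.

**Classifier chains.** A chain [22] lets each label depend on the labels already predicted. Let $\mathcal H$ contain $n$ sign-valued functions of an instance and a string. A tuple $\mathbf h\in\mathcal H^k$ generates $z^l=h_l(\mathbf x,z^1\cdots z^{l-1})$ for $l=1,\dots,k$. Let $\mathrm{OPT}_{\rm ch}$ be the least probability, over all chains, that the generated string differs from $\mathbf y$.

**Theorem 5.3.** *Zero-one error $(1+\eta)\mathrm{OPT}_{\rm ch}+\varepsilon$ is attainable in time $(nk)^{O(1/\sqrt\eta)}\,\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Take $\lambda$ and $P$ as in Fig. 1. Let $V_i$ be the span of the functions on $\mathcal H^k$ that depend on at most $i$ coordinates. Let $\mathcal M'$ be the set of linear functionals $\omega$ on $V_r$ with $\omega[1]=1$ and $\omega[g^2]\ge0$ for all $g\in V_{r/2}$. We represent $\omega$ by its values on the $N'\le(nk+1)^r$ indicators of assignments to at most $r$ coordinates. These values lie in $[-1,1]$ by the Cauchy–Schwarz inequality.

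Introduce an auxiliary label for every string $w$ of length less than $k$. For an instance $\mathbf x$, the function $\zeta^w(\mathbf h)=h_{|w|+1}(\mathbf x,w)$ is sign-valued and belongs to $V_1$. Hence $\mu_{\mathbf x}^I=\omega[\prod_{w\in I}\zeta^w]$ defines pseudo-moments on the auxiliary labels.

To each string $\mathbf y$ of length at most $k$, attach the face $C_{\mathbf y}$ that fixes the label $y^1\cdots y^{l-1}$ to $y^l$ for every $l\le|\mathbf y|$. A chain's output begins with $\mathbf y$ exactly when $\boldsymbol\zeta(\mathbf h)\in C_{\mathbf y}$. The faces of distinct strings of equal length conflict at their longest common prefix.

The score $s_{C_{\mathbf y}}(\boldsymbol\mu_{\mathbf x})$ uses at most $N$ moments, each a signed sum of coordinates of $\omega$. It is therefore efficiently computable, concave in $\omega$, and $G\sqrt N N'$-Lipschitz in the maximum norm. We maximize its sample average over $\mathcal M'$ to within $\lambda$, which is a convex program of polynomial size.

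Hoeffding's inequality on a net of $\mathcal M'$ gives uniform convergence to within $\lambda$ from $\mathrm{poly}(N',1/\lambda)$ examples. Evaluation at the best chain belongs to $\mathcal M'$. By (S3), our solution thus satisfies

$$\mathbb E\bigl[1-s_{C_{\mathbf y}}(\boldsymbol\mu_{\mathbf x})\bigr]\le\mathrm{OPT}_{\rm ch}+4\lambda.$$

Lemma 3.2 does not depend on the number of labels, so it applies to the exponentially many auxiliary labels. The pruned search in Lemma 3.3, run over prefixes, finds all strings of length $k$ with $\pi_{C_{\mathbf y}}\ge1/P$ using $O(kP)$ score evaluations. List each such string $\lfloor P\pi_{C_{\mathbf y}}\rfloor$ times and pad the list to length $P$. The $P$ resulting predictors have average error at most $(\mathrm{OPT}_{\rm ch}+4\lambda)/(1-\theta)+\lambda$. Validation completes the proof as in Theorem 3.1. □

The ratio in Theorem 5.3 does not grow with the length of the chain. In the different setting of stochastic sequence models under squared Hellinger distance, Rohatgi et al. [23] show that next-token objectives lose a factor linear in the length.

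For perfect coverings, then, the order of interaction that boosting needs is set by the desired ratio alone: order $\Theta(1/\sqrt\eta)$ is sufficient for ratio $1+\eta$, and is necessary in the worst case. The constants in our exponents are large, and we make no claim of practical efficiency. Theorem 4.1 concerns black-box boosting, so it remains open whether other algorithms can improve the exponent $1/\sqrt\eta$ for an explicitly given base class.

## References

[1] Y. Amit, O. Dekel, and Y. Singer. A boosting algorithm for label covering in multilabel problems. In *AISTATS*, 2007.

[2] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[3] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, 2012.

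[4] K. Dembczyński, W. Waegeman, and E. Hüllermeier. An analysis of chaining in multi-label classification. In *ECAI*, 2012.

[5] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[6] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[7] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162, 2005.

[8] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019. Full version arXiv:1806.01838.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] R. B. Hayward. Weakly triangulated graphs. *Journal of Combinatorial Theory, Series B*, 39, 1985.

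[11] E. Hazan and K. Singh. Boosting for online convex optimization. In *ICML*, 2021.

[12] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[13] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

[14] A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. In *STOC*, 2008.

[15] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11, 2001.

[16] J. B. Lasserre. On the Christoffel function and classification in data analysis. *Comptes Rendus Mathématique*, 360, 2022.

[17] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 2, 1972.

[18] A. Mao, M. Mohri, and Y. Zhong. Multi-label learning with stronger consistency guarantees. arXiv:2407.13746, 2024.

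[19] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[20] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[21] V. Raman, U. Subedi, and A. Tewari. A characterization of multioutput learnability. *Journal of Machine Learning Research*, 25, 2024.

[22] J. Read, B. Pfahringer, G. Holmes, and E. Frank. Classifier chains for multi-label classification. *Machine Learning*, 85, 2011.

[23] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.

[24] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

[25] G. Szegő. *Orthogonal Polynomials*, Theorem 1.21.1. American Mathematical Society, 4th edition, 1975.
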